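# Sparse optimal control of undamped bilinear systems with Diophantine frequencies: growth of the support with the horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long an optimal control stays switched on when a bilinear system has a skew-adjoint drift and the cost consists of a terminal term, an $L^2$ term and an $L^1$ term. Suppose that, in the frame of the free motion, the target is at rest and the control operator is a $C^2$ function of $d$ angles whose frequencies are Diophantine with exponent below $d$. Then either the zero control is optimal for every horizon $T$, or the support of every optimal control has measure at least $cT^{2/(d+2)}$ for large $T$. A matching upper bound holds under a nondegeneracy condition, which we verify for two classes of problems. For a wave equation with a controlled constant potential, steered to zero from $d$ such modes with a subcritical $L^1$ weight, we find the leading constant and an asymptotically optimal feedback, and we show that the number of pulses has order $T^{3/(d+2)}$.

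## 1. Introduction

A swing is slowed down most efficiently at particular phases of its motion. When several swings share one actuator, the efficient moments are those at which all the phases are favourable together. An $L^1$ cost makes an optimal control wait for these moments. This paper determines the total time during which it acts.

Let $A$ be a skew-adjoint operator on a real Hilbert space $H$, let $S(t)$ be the group of isometries it generates, and let $B$ be bounded. The state $y_u$ solves
$$y'=Ay+u(t)By,\qquad y(0)=y_0. \tag{1.1}$$
Fix $\alpha,\beta>0$, $a<0<b$ and $z_*\in H$. Problem $(\mathrm P_T)$ is to minimize
$$J_T(u)=\frac12\|y_u(T)-S(T)z_*\|^2+\frac\alpha2\|u\|_{L^2(0,T)}^2+\beta\|u\|_{L^1(0,T)} \tag{1.2}$$
over controls with values in $[a,b]$. For $z_*=0$ the first term is the final energy.

El Mezegueldy and Dardour (2026) developed the theory of such problems for general semigroups and found two extreme behaviours. If $B$ commutes with the semigroup and the cost is terminal, a nonzero optimal control acts on the whole of $[0,T]$ (their Corollary 5.3). If the semigroup is exponentially stable and the targets vanish, it acts for a time bounded independently of $T$ (their Theorem 6.5). Undamped, noncommuting systems fall under neither result. How does the support grow with $T$ for these systems?

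A heuristic count suggests the answer. Suppose the switching function is a function of $d$ angles whose maximum exceeds $\beta$ by a small amount $\delta$. The control then has size $\delta$ and is active for a fraction $\delta^{d/2}$ of the time. Its $L^1$ norm is of order one, so $T\delta^{1+d/2}\approx1$ and
$$|\operatorname{supp}\bar u|\approx T^{2/(d+2)}. \tag{1.3}$$
The commuting case corresponds to $d=0$. The count ignores that the control changes the state and the adjoint by amounts of order one, whereas the support depends on the switching function at the scale $\delta$. It also ignores that the problem is not convex.

Sparsity through $L^1$ costs was studied for elliptic equations by Stadler (2009), for hands-off control by Nagahara et al. (2016), and for parabolic stabilization by Casas and Kunisch (2017). Closest to our question are two works on oscillating systems. Agrachev and Kazandjian (2024) describe the $L^1$-optimal pulses of one linear oscillator as the horizon increases. Boussaïd et al. (2013) show that quantum transitions can be achieved with arbitrarily small $L^p$ norm for $p>1$, and compute optimal $L^1$ costs in an example.

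Averaging over long horizons is used for quantum control with a quadratic cost by Grivopoulos and Bamieh (2004). Fedorov and Ovseevich (2013) average over a torus to obtain an asymptotically time-optimal feedback for nonresonant linear oscillators, and Dalin et al. (2026) study the switching density of time-optimal controls of linear systems. We also average over a torus, but on sets that shrink with $T$ and along orbits perturbed by the control. We know of no earlier growth law for the support in the bilinear problem.

Our first result is the lower bound in (1.3) for quasi-periodic systems with Diophantine frequencies, whenever the zero control is not optimal for all horizons. It needs no nondegeneracy or uniqueness assumption. A version for less regular operators gives the bound $c\sqrt T$ for a vibrating string with arbitrary finite-energy data.

The second result is the upper bound, when the maxima of the switching function on the torus are nondegenerate. This condition holds for decoupled oscillators steered to zero, where $d$ counts the excited modes on which $A$ and $B$ do not commute. For coupled systems it holds for targets near the free trajectory and weights near the critical one, provided it holds at the zero control.

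The third result concerns a bilinear wave equation with $d$ excited Diophantine modes. It gives the constant in (1.3), the correction to the optimal value, the shape of the optimal controls and the order of the number of pulses.

Section 2 contains the hypotheses and three lemmas. Sections 3 and 4 prove the lower and upper bounds. Section 5 treats the wave equation, and Section 6 lists open questions.

## 2. Setting and preliminaries

We write $\operatorname{supp}u=\{t:u(t)\ne0\}$, $\|u\|_p=\|u\|_{L^p}$ and $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Constants $c,C>0$ do not depend on $T$ or on the choice of an optimal control. The notation $X\asymp Y$ means $cY\le X\le CY$ for large $T$, and $X\sim Y$ means $X/Y\to1$.

Our main hypothesis involves an integer $d\ge1$ and an exponent $0<\gamma\le2$.

**Hypothesis $(\mathrm H_\gamma)$.** There are $\omega\in\mathbb R^d$ and a norm-continuous map $\mathcal B:\mathbb T^d\to\mathcal L(H)$ such that
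$$S(-t)BS(t)=\mathcal B(\omega t),\qquad \|\mathcal B(\theta+h)+\mathcal B(\theta-h)-2\mathcal B(\theta)\|\le C|h|^\gamma, \tag{2.1}$$
and, for some $0\le\tau<d$,
$$|k\cdot\omega|\ge c|k|^{-\tau}\qquad\text{for all }k\in\mathbb Z^d\setminus\{0\}. \tag{2.2}$$

We call $\omega$ *Diophantine* if (2.2) holds with some $\tau<d$. Almost every vector is Diophantine, by the Borel–Cantelli lemma. So is every vector of rationally independent real algebraic numbers, for which Schmidt (1970) gives (2.2) with any $\tau>d-1$.

If $\dim H<\infty$, then (2.1) holds with a trigonometric polynomial $\mathcal B$ and $\gamma=2$. One takes for $\omega$ a basis of the group generated by the differences of eigenfrequencies that $B$ couples.

We work in the frame of the free motion. The state $z=z_u=S(-t)y_u$ and the adjoint $q$ solve
$$z'=u\,\mathcal B(\omega t)z,\quad z(0)=y_0,\qquad q'=-u\,\mathcal B(\omega t)^*q,\quad q(T)=z(T)-z_*. \tag{2.3}$$
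The switching function is
$$\sigma(t)=f_t(\omega t),\qquad f_t(\theta):=\langle\mathcal B(\theta)z(t),q(t)\rangle .$$
We call $f_t$ the *profile* at time $t$.

By El Mezegueldy and Dardour (2026, Theorem 3.1, Proposition 4.1 and Theorem 4.2), $(\mathrm P_T)$ has a solution, $\sigma$ is the $L^2$ gradient of the terminal cost, and every solution is continuous and satisfies
$$\bar u(t)=P\bigl(-\alpha^{-1}S_\beta(\sigma(t))\bigr). \tag{2.4}$$
Here $S_\beta(s)=\operatorname{sign}(s)(|s|-\beta)_+$, and $P$ is the projection onto $[a,b]$.

Let $J^0=\frac12\|y_0-z_*\|^2$ be the cost of the zero control. Every solution has $\|\bar u\|_1\le J^0/\beta$. If $\|u\|_1\le K$, Gronwall's lemma bounds $z$ and $q$ independently of $T$, and
$$\|f_t-f_s\|_\infty\le C_K\int_s^t|u|\qquad(s\le t). \tag{2.5}$$

The first lemma is the standard integration by parts of averaging theory.

**Lemma 2.1.** *Let $X,Y\in L^1(0,T;\mathcal L(H))$ have norms at most $K$. If $x'=Xx$, $\tilde x'=Y\tilde x$ and $x(0)=\tilde x(0)=y_0$, then*
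$$\|x(T)-\tilde x(T)\|\le C_K\sup_{t\le T}\Bigl\|\int_0^t(X-Y)\Bigr\|.$$

*Proof.* With $D(t)=\int_0^t(X-Y)$ we have
$$x(t)-\tilde x(t)=\int_0^tY(x-\tilde x)+D(t)x(t)-\int_0^tDXx .$$
Use $\|x(t)\|\le e^K\|y_0\|$ and Gronwall's lemma. ∎

Next we need equidistribution at small scales. For a function $\psi$ on $\mathbb R^d$ and $0<r\le1$, put
$$\psi_r(\theta)=\sum_{n\in\mathbb Z^d}\psi\bigl((\theta+2\pi n)/r\bigr).$$
The proof sums the small divisors using their separation, a classical device (see Rüssmann, 1975).

**Lemma 2.2.** *Let $\omega$ be Diophantine and $\psi\in C_c^\infty(\mathbb R^d)$. For every bounded interval $I$, every $\theta_0$ and every $0<r\le1$,*
$$\Bigl|\int_I\psi_r(\omega t-\theta_0)\,dt-|I|\Bigl(\frac r{2\pi}\Bigr)^d\int\psi\Bigr|\le C_\psi .$$
*In particular, for every ball $D\subset\mathbb T^d$ of radius $r\le1$,*
$$cr^d|I|-C\le|\{t\in I:\omega t\in D\}|\le Cr^d|I|+C. \tag{2.6}$$

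*Proof.* For $M\ge1$, the $O(M^d)$ numbers $k\cdot\omega$ with $|k|\le M$ include $0$ and are $c(2M)^{-\tau}$-separated. Hence
$$\sum_{0<|k|\le M}|k\cdot\omega|^{-1}\le CM^\tau\log(2M)\le CM^d .$$
The Fourier coefficients of $\psi_r$ are $(r/2\pi)^d\hat\psi(rk)$, where $|\hat\psi(\xi)|\le C(1+|\xi|)^{-d-1}$. Also $|\int_Ie^{ik\cdot\omega t}dt|\le2/|k\cdot\omega|$ for $k\neq0$. Summing over dyadic shells bounds the error by
$$Cr^d\sum_{j\ge0}2^{-j(d+1)}(2^j/r)^d\le C .$$
For (2.6), bound the indicator of the unit ball above and below by smooth functions. ∎

The upper bound in (2.6) is trivially true for $r>1$ as well. The next lemma shows that perturbations of bounded variation do not destroy equidistribution at the scale we need.

**Lemma 2.3.** *Let $\omega$ be Diophantine, let $r\asymp T^{-1/(d+2)}$, and let $\psi$ be bounded, compactly supported and Riemann integrable. Then, as $T\to\infty$,*
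$$\int_0^T\psi_r(\theta(t))\,dt=T\Bigl(\frac r{2\pi}\Bigr)^d\Bigl(\int\psi+o(1)\Bigr),$$
*uniformly over absolutely continuous curves with $\int_0^T|\theta'-\omega|\le K$.*

*Proof.* Given $\varepsilon>0$, choose $\psi^\pm\in C_c^\infty$ and $\eta>0$ such that $\int(\psi^+-\psi^-)<\varepsilon$ and
$$\psi^-(x)\le\psi(x+h)\le\psi^+(x)\qquad\text{for }|h|\le\eta .$$
Split $[0,T]$ into at most $K/(\eta r)+1$ intervals on which $\theta(t)-\omega t$ varies by at most $\eta r$. Apply Lemma 2.2 to $\psi^\pm$ on each of them. The errors add up to $O(r^{-1})$, whereas $Tr^d\asymp r^{-2}$. ∎

## 3. A lower bound on the support

On a long horizon, a control can be replaced by one of small amplitude with almost the same effect and almost the same $L^1$ norm. Optimal controls therefore have a small $L^2$ norm, which forces a long support.

Define the limiting value
$$J_\infty=\inf\Bigl\{\tfrac12\|z_u(T')-z_*\|^2+\beta\|u\|_1:\ T'>0,\ u\in L^1(0,T')\Bigr\}\le J^0 .$$
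Then
$$J_T(u)\ge J_\infty+\frac\alpha2\|u\|_2^2. \tag{3.1}$$
If $J_\infty=J^0$, the zero control is thus the only solution for every $T$. Under $(\mathrm H_\gamma)$, the other case $J_\infty<J^0$ occurs whenever
$$\beta<\beta_0:=\max_\theta|\langle\mathcal B(\theta)y_0,y_0-z_*\rangle| .$$
Indeed, the orbit $\omega t$ is dense in $\mathbb T^d$, so the zero control then violates (2.4) for large $T$.

**Theorem 3.1.** *Assume $(\mathrm H_\gamma)$ and $J_\infty<J^0$. For large $T$, every solution $\bar u$ of $(\mathrm P_T)$ satisfies $\|\bar u\|_1\ge c$ and*
$$J_T(\bar u)-J_\infty\le CT^{-\gamma/(d+\gamma)},\qquad |\operatorname{supp}\bar u|\ge cT^{\gamma/(d+\gamma)} .$$

*Proof.* Put $r=T^{-1/(d+\gamma)}$ and $L=r^{-d}=Tr^\gamma$. Take $T$ so large that $L\le T/2$.

*Step 1: a kernel of Jackson type.* Fix an even Schwartz function $\psi\ge0$ with $\int\psi=(2\pi)^d$ and $\hat\psi$ supported in the unit ball. Then $F=r^{-d}\psi_r$ is an even, nonnegative trigonometric polynomial with mean one and frequencies $|k|\le1/r$. It satisfies $F\le Cr^{-d}$.

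Let $\mathcal B_r=F*\mathcal B$, the convolution being taken for the normalized measure. Evenness and (2.1) give
$$\|\mathcal B_r-\mathcal B\|_\infty+\|F*\mathcal B_r-\mathcal B\|_\infty\le Cr^\gamma. \tag{3.2}$$

*Step 2: spreading one impulse.* Fix $0\le\chi\in C_c^\infty(0,1)$ with integral one. For $t_0,s\in\mathbb R$ set
$$e_{t_0,s}(t)=L^{-1}\chi\bigl((t-t_0)/L\bigr)\,F\bigl(\omega(t-s)\bigr).$$
This function vanishes outside $(t_0,t_0+L)$, and $0\le e_{t_0,s}\le C$. We claim that, uniformly in $t_0$ and $s$,
$$\int e_{t_0,s}\,dt=1+O(r^\gamma),\qquad \int e_{t_0,s}(t)\mathcal B(\omega t)\,dt=\mathcal B(\omega s)+O(r^\gamma). \tag{3.3}$$

The polynomials $F(\cdot-\omega s)$ and $F(\cdot-\omega s)\mathcal B_r$ have bounded coefficients and frequencies $|k|\le2/r$. Their means are $1$ and $(F*\mathcal B_r)(\omega s)$. For a nonzero frequency, (2.2) gives $L|k\cdot\omega|\ge cr^{\tau-d}$.

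Since $\hat\chi$ decays rapidly, the nonzero frequencies together contribute $O(r^{-d+n(d-\tau)})$ to the integral against $L^{-1}\chi((t-t_0)/L)$, for every $n$. Taking $n$ large and using (3.2) proves (3.3).

*Step 3: spreading a control.* By Lemma 2.1 and density, there is a step function $u$ without zeros, on some interval $[0,T']$, such that
$$\tfrac12\|z_u(T')-z_*\|^2+\beta m\le J_\infty+r^\gamma,\qquad m:=\|u\|_1 .$$
In particular $m\le C$. The map
$$\phi(s)=\frac{T-L}m\int_0^s|u|$$
is a piecewise linear bijection of $[0,T']$ onto $[0,T-L]$. Define
$$v(t)=\int_0^{T'}u(s)\,e_{\phi(s),s}(t)\,ds,\qquad 0\le t\le T .$$
For every $t$,
$$\int_{\{t-L<\phi(s)<t\}}|u(s)|\,ds\le\frac{mL}{T-L}\le Cr^\gamma. \tag{3.4}$$
Hence $|v|\le Cr^\gamma$, so $v$ is admissible for large $T$. By (3.3), $\|v\|_1\le m+Cr^\gamma$. It follows that $\|v\|_2^2\le Cr^\gamma$.

Extend $x=z_u\circ\phi^{-1}$ by a constant to $[0,T]$. It solves $x'=Xx$, where $X$ has $L^1$ norm at most $m\|B\|$ and
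$$\int_0^tX=\int_{\{\phi(s)\le t\}}u(s)\mathcal B(\omega s)\,ds .$$
Compare this with $\int_0^tv(t')\mathcal B(\omega t')\,dt'$, using Fubini's theorem. The values of $s$ with $\phi(s)\le t-L$ produce a difference $O(r^\gamma)$, by (3.3). Those with $\phi(s)>t$ contribute to neither integral. The others contribute $O(r^\gamma)$, by (3.4).

Lemma 2.1 now gives $\|z_v(T)-z_u(T')\|\le Cr^\gamma$. Therefore
$$J_T(\bar u)\le J_T(v)\le J_\infty+Cr^\gamma .$$

*Step 4: the support.* By (3.1), $\|\bar u\|_2^2\le Cr^\gamma$. By (2.3), $J_T(\bar u)\ge J^0-C\|\bar u\|_1$. Since $J_\infty<J^0$, this gives $\|\bar u\|_1\ge c$ for large $T$. The Cauchy–Schwarz inequality yields
$$|\operatorname{supp}\bar u|\ge\|\bar u\|_1^2/\|\bar u\|_2^2\ge cr^{-\gamma}. \tag{3.5}$$
∎

The theorem also applies to equations in which infinitely many modes are coupled.

**Example 3.2.** Consider $w_{tt}=w_{xx}+u(t)m(x)w$ on $(0,\pi)$, with Dirichlet conditions, $m\in W^{1,\infty}$ and $H=H_0^1\times L^2$. The group is $2\pi$-periodic. The operator $B(w,v)=(0,mw)$ preserves $D(A)$, and
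$$(BA-AB)(w,v)=(-mw,mv)$$
is bounded on $H$. Thus $\mathcal B$ is Lipschitz, and $(\mathrm H_1)$ holds with $d=1$. For all data with $J_\infty<J^0$, optimal controls act for a time at least $c\sqrt T$ on long horizons.

## 4. An upper bound on the support

A bound on $\|\bar u\|_1$ does not by itself bound the support, because the control could be very small on a large set. We exclude this by cutting the horizon into intervals of small control mass, on which the profile is almost constant.

Call $f\in C(\mathbb T^d)$ *$(n,\ell)$-peaked* if, for every $s>0$, the set $\{|f|\ge\|f\|_\infty-s\}$ can be covered by $n$ balls of radius $\ell\sqrt s$.

**Theorem 4.1.** *Assume $(\mathrm H_2)$. Let $\bar u$ satisfy (2.4) and $\|\bar u\|_1\le K$, and suppose that all its profiles are $(n,\ell)$-peaked. Then, for $0<\delta\le1$,*
$$|\{t\in[0,T]:|\sigma(t)|\ge\beta-\delta\}|\le C\bigl(T\delta^{d/2}+\delta^{-1}\bigr), \tag{4.1}$$
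*where $C$ depends only on $K$, $n$, $\ell$ and the data other than $T$. In particular, $|\operatorname{supp}\bar u|\le CT^{2/(d+2)}$ for $T\ge1$.*

*Proof.* Split $[0,T]$ into at most $K/\delta+1$ intervals $I$ with $\int_I|\bar u|\le\delta$. Fix one of them, and let $f$ be the profile at one of its points. By (2.5),
$$|\sigma(t)-f(\omega t)|\le C_1\delta\qquad(t\in I),$$
where we may take $C_1\ge1$. Put
$$e=\max\{\|f\|_\infty-\beta,\ 4C_1\delta\},\qquad \Sigma_I=\{t\in I:|\sigma(t)|\ge\beta-\delta\}.$$
For $t\in\Sigma_I$ we have $|f(\omega t)|\ge\beta-2C_1\delta\ge\|f\|_\infty-2e$. Since $f$ is peaked, (2.6) gives
$$|\Sigma_I|\le C\bigl(|I|e^{d/2}+1\bigr). \tag{4.2}$$

Suppose that $e>4C_1\delta$. Let $|f|$ attain its maximum $\beta+e$ at $\theta_0$, and assume for definiteness that $f(\theta_0)>0$. By (2.1),
$$f(\theta_0+h)\ge2f(\theta_0)-f(\theta_0-h)-C|h|^2\ge\beta+e-C|h|^2 .$$
As $e$ is bounded, $|f|\ge\beta+e/2$ on a ball $D$ of radius $c\sqrt e\le1$.

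If $t\in I$ and $\omega t\in D$, then $|\sigma(t)|\ge\beta+e/4$. By (2.4),
$$|\bar u(t)|\ge\min\{e/(4\alpha),-a,b\}\ge c\delta .$$
Since $\int_I|\bar u|\le\delta$, such times have measure at most $C$. The lower bound in (2.6) then gives $|I|e^{d/2}\le C$.

Whether $e=4C_1\delta$ or $e>4C_1\delta$, (4.2) therefore yields $|\Sigma_I|\le C(|I|\delta^{d/2}+1)$. Summing over $I$ proves (4.1). For the last assertion take $\delta=T^{-2/(d+2)}$. ∎

If $J_\infty<J^0$ and the profiles of all solutions are peaked with constants independent of $T$, the two theorems give
$$|\operatorname{supp}\bar u|\asymp T^{2/(d+2)},\qquad \min J_T-J_\infty\asymp T^{-2/(d+2)}. \tag{4.3}$$
The lower bound for the value follows from (3.1) and the first inequality in (3.5).

The first application extends the commuting case. We identify $\mathbb R^2$ with $\mathbb C$.

**Corollary 4.2.** *Let $H=H_0\oplus\mathbb C^d$, $A=A_0\oplus\operatorname{diag}(i\nu_j)$ and $B=B_0\oplus B_1\oplus\dots\oplus B_d$, with real-linear blocks. Suppose that $B_0$ commutes with $e^{tA_0}$, that none of $B_1,\dots,B_d$ commutes with multiplication by $i$, and that $\nu$ is Diophantine. Let $z_*=0$, $\beta<\beta_0$, and $y_{0,j}\ne0$ for $j=1,\dots,d$. Then (4.1) and (4.3) hold for all solutions.*

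*Proof.* Write $B_j\zeta=a_j\zeta+b_j\bar\zeta$, so that $b_j\neq0$. Hypothesis $(\mathrm H_2)$ holds with $\omega=2\nu$ and $\mathcal B_j(\theta)\zeta=a_j\zeta+b_je^{-i\theta_j}\bar\zeta$. Each profile has the form
$$f_t(\theta)=h_0+\sum_{j=1}^dh_j\cos(\theta_j-\vartheta_j),\qquad h_j=|b_j|\,|z_j(t)|\,|q_j(t)| .$$
The equations (2.3) decouple, and $q_j(T)=z_j(T)$. Gronwall's lemma in both time directions gives $h_j\ge c$, uniformly in $t$ and $T$.

Since $\|f_t\|_\infty=|h_0|+\sum_jh_j$, the inequality $|f_t(\theta)|\ge\|f_t\|_\infty-s$ implies
$$\sum_jh_j\bigl(1\mp\cos(\theta_j-\vartheta_j)\bigr)\le s$$
for one of the two signs. Thus $f_t$ is $(2,C)$-peaked. ∎

The second application needs no block structure.

**Corollary 4.3.** *Assume $(\mathrm H_2)$ with $\mathcal B$ of class $C^2$. Let $\zeta\in H$ be such that $f^0=\langle\mathcal B(\cdot)y_0,\zeta\rangle$ has a nondegenerate Hessian wherever $|f^0|$ is maximal. There is $\eta>0$ such that (4.3) holds whenever*
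$$z_*=y_0-\varepsilon\zeta,\qquad 0<\varepsilon<\eta,\qquad (1-\eta)\beta_0<\beta<\beta_0 .$$

*Proof.* Let $\eta\le1/2$. Until the last sentence, constants are independent of $\varepsilon$ and $\eta$. Since $\beta_0=\varepsilon\|f^0\|_\infty$, every solution has $\|\bar u\|_1\le J^0/\beta\le C\varepsilon$. Hence $z(t)=y_0+O(\varepsilon)$.

Put $\xi=z(T)-y_0$. By (2.3), $|\langle\zeta,\xi\rangle|\le(\|f^0\|_\infty+C\varepsilon)\|\bar u\|_1$. Comparison with the zero control gives
$$\tfrac12\|\xi\|^2\le-\varepsilon\langle\zeta,\xi\rangle-\beta\|\bar u\|_1\le C\eta\varepsilon^2 .$$
As $q(T)=\varepsilon\zeta+\xi$, we obtain $q(t)=\varepsilon(\zeta+O(\sqrt\eta))$. Consequently
$$\|f_t/\varepsilon-f^0\|_{C^2}\le C\sqrt\eta\qquad\text{for all $t$ and $T$.}$$

Choose small balls around the finitely many maximum points of $|f^0|$. Every $f$ close enough to $f^0$ in $C^2$ has $|f|$ uniformly concave on these balls, and $|f|<\|f\|_\infty-s_0$ outside them, for a fixed $s_0>0$. In each ball, the midpoint inequality shows that $\{|f|\ge\|f\|_\infty-s\}$ has diameter at most $C\sqrt s$. For $s\ge s_0$, one ball of radius $C\sqrt s$ covers the torus. So for small $\eta$ the profiles are peaked, with constants that depend on $\varepsilon$ but not on $T$. ∎

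**Example 4.4.** Take a quantum system with $d+1$ levels, so that $A=-i\operatorname{diag}(0,\omega_1,\dots,\omega_d)$ and $B$ is skew-Hermitian. Let $\omega$ be Diophantine and $y_0=(1,0,\dots,0)$. Then
$$f^0(\theta)=\text{const}+\sum_{j=1}^d\operatorname{Re}\bigl(B_{j0}\bar\zeta_je^{i\theta_j}\bigr).$$
Corollary 4.3 applies whenever $B_{j0}\zeta_j\ne0$ for $j=1,\dots,d$, whatever the couplings between the other levels.

## 5. Exact asymptotics for a bilinear wave equation

For a wave equation with a controlled constant potential, the two bounds can be replaced by an asymptotic formula. On a bounded domain, with Dirichlet conditions and $\mu\ge0$, consider
$$w_{tt}=\Delta w-\mu w+u(t)w. \tag{5.1}$$
Equations of this type are among the model problems of Ball et al. (1982). We use the energy norm and take $z_*=0$.

Suppose that the initial data are combinations of $d$ eigenfunctions of $-\Delta+\mu$, with eigenvalues $\nu_j^2$ and modal energies $E_j>0$, and that $\nu$ is Diophantine. The modal amplitudes solve $x_j''+\nu_j^2x_j=ux_j$. In the coordinates $\zeta_j=x_j'+i\nu_jx_j$, this is the situation of Corollary 4.2, with $B_j\zeta=\nu_j^{-1}\operatorname{Im}\zeta$ and
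$$\beta_0=\sum_jE_j/\nu_j .$$
The angles $\theta_j=2\arg\zeta_j$ satisfy
$$\theta_j'=2\nu_j-\frac u{\nu_j}(1-\cos\theta_j),\qquad \bigl(\log|\zeta_j|^2\bigr)'=\frac u{\nu_j}\sin\theta_j. \tag{5.2}$$

For $0<\beta<\beta_0$, define $R>0$ and $c_j>0$ by
$$c_j=\frac{E_j}{\nu_j}e^{-R/\nu_j},\qquad \sum_jc_j=\beta .$$
Finally, set
$$g(\theta)=\sum_jc_j\sin\theta_j,\qquad \Lambda=\frac{2}{\Gamma(\frac d2+1)\prod_j\sqrt{2\pi c_j}},\qquad \delta=\Bigl(\frac{(d+2)\alpha R}{2\Lambda T}\Bigr)^{\frac2{d+2}} .$$

**Theorem 5.1.** *Let the data consist of $d$ modes with Diophantine frequencies as above, and let $0<\beta<\beta_0$. As $T\to\infty$, the following hold uniformly over the solutions $\bar u$ of $(\mathrm P_T)$.*

1. *The support satisfies*
$$|\operatorname{supp}\bar u|\sim\Bigl(\frac{(d+2)\alpha R}2\Bigr)^{\frac d{d+2}}(\Lambda T)^{\frac2{d+2}} .$$
2. *The limiting value is $J_\infty=\sum_j\nu_jc_j+\beta R$, and $\min J_T-J_\infty\sim\frac{d+2}{d+4}R\delta$.*
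3. *Let $\tilde u=-\alpha^{-1}S_{\beta-\delta}(g(\theta))$, evaluated along the optimal trajectory. Then $\|\bar u-\tilde u\|_2=o(\|\tilde u\|_2)$.*
4. *The number of connected components of $\operatorname{supp}\bar u$ is $\asymp T^{3/(d+2)}$.*

*Proof.* Steps 1–4 compare $\bar u$ with a feedback control. Closeness in $L^2$ does not control the support, so Steps 5 and 6 use the optimality system to estimate the set where $\bar u$ is small but nonzero.

*Step 1: an identity for the cost.* For any control $u$ put
$$Y_j=\int_0^T\bigl(|u|+u\sin\theta_j\bigr)\,dt\ge0,\qquad X_j=R-\|u\|_1+Y_j .$$
By (5.2), the final energy of mode $j$ is $\nu_jc_je^{X_j/\nu_j}$. Let $\Theta(x)=e^x-1-x\ge0$ and $J_*=\sum_j\nu_jc_j+\beta R$. Then
$$J_T(u)=J_*+\sum_j\nu_jc_j\Theta(X_j/\nu_j)+\int_0^T\Bigl(\frac\alpha2u^2+ug(\theta)+\beta|u|\Bigr)dt. \tag{5.3}$$
The last integral equals $\frac\alpha2\|u\|_2^2+\sum_jc_jY_j$. The same identity without the quadratic term shows that $J_\infty\ge J_*$.

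*Step 2: three averages.* For fixed $\lambda>0$ let $U_\lambda(\theta)=-\alpha^{-1}S_{\beta-\lambda\delta}(g(\theta))$. The function $\beta-|g|$ vanishes only at the two points $\pm(\frac\pi2,\dots,\frac\pi2)$. At displacement $x$ from either point it equals $Q(x)+O(|x|^4)$, where $Q(x)=\frac12\sum_jc_jx_j^2$.

Take $r=\sqrt\delta$ and $k\in\{0,1,2\}$, reading the zeroth power of a nonnegative function as the indicator of the set where it is positive. For any $\varepsilon\in(0,\lambda)$ and large $T$, the function $(\alpha|U_\lambda|/\delta)^k$ lies between sums of two translates of $\psi_r$, with $\psi=(\lambda\mp\varepsilon-Q)_+^k$. Moreover,
$$\frac2{(2\pi)^d}\int_{\mathbb R^d}(\lambda-Q)_+^k\,dx=\Lambda\lambda^{d/2+k}\,\frac{k!\,\Gamma(\frac d2+1)}{\Gamma(\frac d2+k+1)} .$$
By (5.2), Lemma 2.3 applies with $\omega=2\nu$ to the trajectory of any control with $\|u\|_1\le K$. Uniformly over such controls, the definition of $\delta$ gives
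$$\begin{gathered}|\{t:U_\lambda(\theta(t))\ne0\}|\sim\lambda^{d/2}\frac{(d+2)\alpha R}{2\delta},\\ \int_0^T|U_\lambda(\theta)|\,dt\sim\lambda^{d/2+1}R,\qquad \frac\alpha2\int_0^TU_\lambda(\theta)^2dt\sim\lambda^{d/2+2}\frac{2R\delta}{d+4}.\end{gathered} \tag{5.4}$$

*Step 3: a feedback competitor.* Fix $\lambda>1$. Use the Lipschitz feedback $u=U_\lambda(\theta)$ until $\int_0^t|u|$ reaches $R$, and put $u=0$ afterwards. For large $T$ this control is admissible. It does reach mass $R$, since otherwise the second relation in (5.4) would give it a mass larger than $R$.

Where $u\neq0$,
$$\sum_jc_j\bigl(1+\operatorname{sign}(u)\sin\theta_j\bigr)=\beta-|g(\theta)|=\lambda\delta-\alpha|u| .$$
Hence $X_j=Y_j=O(\delta)$, and the terms with $\Theta$ in (5.3) are $O(\delta^2)$.

Up to the stopping time, the integrand in (5.3) equals $\lambda\delta|U_\lambda|-\frac\alpha2U_\lambda^2$. This expression is nonnegative, so we may integrate it over all of $[0,T]$ for an upper bound. Using (5.4) and then letting $\lambda\downarrow1$, we obtain
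$$\min J_T-J_*\le(1+o(1))\frac{d+2}{d+4}R\delta. \tag{5.5}$$
In particular $J_\infty=J_*$.

*Step 4: optimal controls.* From now on all quantities refer to $\bar u$. By (5.3) and (5.5),
$$Y_j=O(\delta),\qquad X_j=O(\sqrt\delta),\qquad \|\bar u\|_1=R+O(\sqrt\delta). \tag{5.6}$$
The $\alpha$-strongly convex function $v\mapsto\frac\alpha2v^2+vg+(\beta-\delta)|v|$ is minimal at $\tilde u=U_1(\theta)$, with value $-\frac\alpha2\tilde u^2$. Therefore (5.3) gives
$$J_T(\bar u)-J_\infty\ge\delta\|\bar u\|_1-\frac\alpha2\|\tilde u\|_2^2+\frac\alpha2\|\bar u-\tilde u\|_2^2 .$$
By (5.4) and (5.6), the first two terms on the right add up to $(1+o(1))\frac{d+2}{d+4}R\delta$. Comparison with (5.5) proves item 2 and
$$\|\bar u-\tilde u\|_2^2=o(\delta). \tag{5.7}$$
Since $\|\tilde u\|_2^2\asymp\delta$, item 3 follows.

*Step 5: concavity of the pulses.* We compute $\sigma$ in the coordinates (5.2). Let $k_j=c_je^{X_j/\nu_j}$, and define $p_j$ by
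$$p_j'=-\bar uG_j,\qquad p_j(T)=0,\qquad G_j:=k_j\cos\theta_j-\frac{p_j}{\nu_j}\sin\theta_j .$$
A variation $v$ of the control produces a variation $\xi_j$ of $\theta_j$, with $\xi_j(0)=0$ and
$$\xi_j'=-\nu_j^{-1}\bigl(v(1-\cos\theta_j)+\bar u\,\xi_j\sin\theta_j\bigr).$$
The variation of the final energy is $\sum_jk_j\int(v\sin\theta_j+\bar u\,\xi_j\cos\theta_j)\,dt$. Using $\int_0^T(p_j\xi_j)'dt=0$ to eliminate $\xi_j$, we find the gradient
$$\sigma=\sum_j\Bigl(k_j\sin\theta_j-\frac{p_j}{\nu_j}(1-\cos\theta_j)\Bigr),\qquad\text{whence}\qquad \sigma'=\sum_j2\nu_jG_j. \tag{5.8}$$

Now $|\bar u|\cos^2\theta_j\le2(|\bar u|+\bar u\sin\theta_j)$. Gronwall's lemma, the Cauchy–Schwarz inequality and (5.6) give
$$|p_j|\le C\int_0^T|\bar u\cos\theta_j|\,dt\le C\sqrt{Y_j}=O(\sqrt\delta).$$
Also $k_j=c_j+O(\sqrt\delta)$. Thus $\sigma=g(\theta)+O(\sqrt\delta)$ uniformly in time. By (2.4), $\bar u=O(\sqrt\delta)$, and the bounds $a,b$ are inactive for large $T$.

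Since $\bar u$ is continuous, (5.8) shows that $\sigma\in C^2$ and
$$\sigma''=-\sum_j4\nu_j^2c_j\sin\theta_j+O(\sqrt\delta).$$
On the set $W=\{|\sigma|>\beta-\delta\}$ we have $\operatorname{sign}(\sigma)\sin\theta_j=1-O(\sqrt\delta)$ for every $j$. With $\kappa=4\sum_j\nu_j^2c_j$, it follows that for large $T$
$$-2\kappa\le|\sigma|''\le-\kappa/2\qquad\text{on }W. \tag{5.9}$$

*Step 6: counting the pulses and measuring the support.* Let $N$ be the number of components of $\operatorname{supp}\bar u$. By (5.9), each component of $W$ contains at most one of them.

Consider a component of $W$ that contains one and does not reach $0$ or $T$. On it, $|\sigma|$ rises from $\beta-\delta$ above $\beta$ and returns, so its length is at least $c\sqrt\delta$ by (5.9). Corollary 4.2 and (4.1) give $|W|\le C/\delta$. Hence
$$N\le C\delta^{-3/2}. \tag{5.10}$$

Fix $0<\eta<1$. On an interval in $W$ of length $l$ where $|\sigma|$ is monotone, $|\sigma|$ varies by at least $\kappa l^2/4$. Each pulse therefore contributes at most $C\sqrt{\eta\delta}$ to the measure of $\{0<\alpha|\bar u|\le\eta\delta\}$. By (5.10), this set has measure at most $C\sqrt\eta/\delta$.

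By (5.4) with $\lambda=1$ and $\lambda=1-\eta$, the set $\{0<\alpha|\tilde u|\le\eta\delta\}$ has measure at most $(C\eta+o(1))/\delta$.

Outside these two sets, $\alpha|\bar u-\tilde u|>\eta\delta$ wherever exactly one of the two controls vanishes. By (5.7), such times have measure $o(1/\delta)$. Letting $T\to\infty$ and then $\eta\downarrow0$ gives
$$|\operatorname{supp}\bar u\,\triangle\,\operatorname{supp}\tilde u|=o(1/\delta).$$
The first relation in (5.4) now proves item 1.

Finally, by (5.9), a pulse of length $l_i$ has $L^1$ norm at least $cl_i^3$. Hence $\sum_il_i^3\le C$, and Hölder's inequality gives
$$c/\delta\le\sum_il_i\le CN^{2/3}.$$
Together with (5.10), this proves item 4. ∎

The exponent depends on the arithmetic of the frequencies as well as on the number of modes.

**Example 5.2.** On $(0,\pi)$ we have $\nu_j=\sqrt{j^2+\mu}$. Excite the first three modes and take $\beta$ below the critical weight. For $\mu=1$ the frequencies $\sqrt2,\sqrt5,\sqrt{10}$ are Diophantine. The support then has order $T^{2/5}$ and consists of about $T^{3/5}$ pulses. For $\mu=0$ the frequencies are commensurable, and Theorem 3.1 with $d=1$, $\gamma=2$ gives a support of measure at least $cT^{2/3}$.

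With infinitely many independent frequencies, the support still diverges, but it need not admit a lower bound by any power of $T$.

**Corollary 5.3.** *Consider (5.1) on $(0,\pi)$ with $z_*=0$. Let $\mathcal O\subset H$ be the open set of data with $\sum_{j\ge1}E_j/\nu_j>\beta$. For almost every $\mu>0$:*

1. *For every $y_0\in\mathcal O$, the measure of the support of the solutions tends to infinity with $T$.*
2. *For $y_0$ in a dense $G_\delta$ subset of $\mathcal O$, there are horizons $T_n\to\infty$ at which all solutions satisfy $|\operatorname{supp}\bar u|\le T_n^{1/n}$.*

*Proof.* We use the following theorem of Kleinbock and Margulis (1998). If $1,h_1,\dots,h_{d-1}$ are linearly independent analytic functions on an interval, then for almost every $\mu$ the vector $(1,h_1(\mu),\dots,h_{d-1}(\mu))$ satisfies (2.2) for every $\tau>d-1$.

The functions $\sqrt{j^2+\mu}$ have distinct branch points, so they are linearly independent. Applying the theorem to their ratios shows that, for almost every $\mu$, every finite set of frequencies is Diophantine. Fix such a $\mu$.

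(1) By (5.2), $J_T(u)\ge j_*+\frac\alpha2\|u\|_2^2$, where
$$j_*=\min_{m\ge0}\Bigl(\sum_jE_je^{-m/\nu_j}+\beta m\Bigr)<J^0 .$$
Use as a competitor a solution for the data truncated to the first $n$ modes, with $n$ large. Its $L^1$ norm is at most $J^0/\beta$, so the remaining modes have final energy at most $C\sum_{j>n}E_j$. Theorem 5.1(2) gives
$$\limsup_{T\to\infty}\min J_T\le j_*+C\sum_{j>n}E_j .$$
Letting $n\to\infty$, we get $\min J_T\to j_*$. Hence $\|\bar u\|_2\to0$, while $\|\bar u\|_1\ge c$ as in Step 4 of Theorem 3.1. The Cauchy–Schwarz inequality proves the claim.

(2) Let $s(T,y_0)$ be the supremum of $|\{|\sigma|\ge\beta\}|$ over all solutions. We claim that it is upper semicontinuous in $y_0$.

Let $y_0^k\to y_0$, and choose corresponding solutions. A subsequence converges weakly. Weak convergence of controls implies uniform convergence of states (Ball et al., 1982, Theorem 3.6), and likewise of adjoints. So the limit is a solution for $y_0$, and the switching functions converge uniformly. Thus $\limsup_k|\{|\sigma_k|\ge\beta\}|\le|\{|\sigma|\ge\beta\}|$ along the subsequence, which proves the claim.

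The set
$$\mathcal O_n=\{y_0\in\mathcal O:\ s(T,y_0)<T^{1/n}\text{ for some }T\ge n\}$$
is therefore open. By Corollary 4.2 and (4.1), it contains all data in $\mathcal O$ with a finite number $d\ge2n$ of excited modes. These are dense in $\mathcal O$, and Baire's theorem applies to $\bigcap_n\mathcal O_n$. ∎

## 6. Conclusions

Undamped bilinear systems lie between the two cases found by El Mezegueldy and Dardour (2026). Under $(\mathrm H_2)$, optimal controls either vanish for all horizons or act for a time at least $cT^{2/(d+2)}$ on long horizons. This order is exact when the profiles are uniformly peaked. For decoupled oscillators steered to zero, $d$ counts the excited noncommuting modes, and the absence of sparsity in the commuting case is the value $d=0$ of the same formula.

We have not determined the exponent when the maxima of the profiles are degenerate, or when the frequencies are independent but violate (2.2). For the string of Example 3.2 we have only a lower bound. For infinitely many independent frequencies, Corollary 5.3 gives slow growth only for generic data and along a sequence of horizons. It would be interesting to know how the true rate depends on the smoothness of the initial state.

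## References

- A. Agrachev and B. Kazandjian (2024). Optimal control for linear systems with $L^1$-norm cost. arXiv:2404.07913.
- J. M. Ball, J. E. Marsden and M. Slemrod (1982). Controllability for distributed bilinear systems. *SIAM J. Control Optim.* 20, 575–597.
- N. Boussaïd, M. Caponigro and T. Chambrion (2013). Which notion of energy for bilinear quantum systems? arXiv:1302.0815.
- E. Casas and K. Kunisch (2017). Stabilization by sparse controls for a class of semilinear parabolic equations. *SIAM J. Control Optim.* 55, 512–532.
- O. Dalin, A. Ovseevich and M. Margaliot (2026). On the asymptotic switching density in time-optimal control of linear systems. arXiv:2609.07431.
- R. El Mezegueldy and Z. Dardour (2026). Sparse optimal control for a class of infinite-dimensional bilinear systems: optimality conditions and uniqueness. arXiv:2611.23098.
- A. Fedorov and A. Ovseevich (2013). Asymptotic control theory for a system of linear oscillators. arXiv:1308.6090.
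- S. Grivopoulos and B. Bamieh (2004). Optimal population transfers in a quantum system for large transfer time. arXiv:quant-ph/0411112.
- D. Y. Kleinbock and G. A. Margulis (1998). Flows on homogeneous spaces and Diophantine approximation on manifolds. *Ann. of Math.* 148, 339–360.
- M. Nagahara, D. E. Quevedo and D. Nešić (2016). Maximum hands-off control: a paradigm of control effort minimization. *IEEE Trans. Automat. Control* 61, 735–747.
- H. Rüssmann (1975). On optimal estimates for the solutions of linear partial differential equations of first order with constant coefficients on the torus. *Lecture Notes in Physics* 38, 598–624.
- W. M. Schmidt (1970). Simultaneous approximation to algebraic numbers by rationals. *Acta Math.* 125, 189–201.
- G. Stadler (2009). Elliptic optimal control problems with $L^1$-control cost and applications for the placement of control devices. *Comput. Optim. Appl.* 44, 159–181.
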